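# Online Operator Learning on a Budget: How Many Vectors Must the Learner Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to learn linear operators between infinite-dimensional Hilbert spaces online under squared loss. Suppose the learner can keep $r$ vectors of the target space and combine them linearly. We show that its minimax regret against the unit ball of the $p$-Schatten norm is $\Theta\big(T^{\max\{1/2,\,1-1/p\}}+T r^{-1/\kappa}\big)$, with absolute constants, for all $T$, $r$ and $p\in[1,\infty)$. The exponent $\kappa$ is $p$ for deterministic learners and $\max\{p/2,\,p-1\}$ for randomized learners facing an oblivious adversary. Against an adaptive adversary, it is exactly the average of these two values. Thus, although the loss is convex, randomization saves a polynomial amount of memory, and adaptivity takes back half of the saving in the exponent.

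## 1 Introduction

In operator learning, the targets are functions, such as images or solutions of a partial differential equation. Storing a target can be expensive, and the cost grows as the discretization is refined. It is therefore desirable to have learners that keep only a few such objects, however long the data stream is.

Raman, Subedi and Tewari (2024) showed that linear operators with $p$-Schatten norm at most one can be learned from an adversarial stream with regret $O(T^{\max\{1/2,\,1-1/p\}})$. This guarantee is dimension-free, but it places no limit on storage. For instance, mirror descent adds a rank-one term in every round and may end up holding $T$ functions. Random projections do not directly help. They preserve inner products between targets, whereas the learner has to output a target.

In this paper, we ask what regret is possible when the learner can *remember only $r$ vectors*. After each round, it may replace its vectors by any linear combinations of those vectors and the new target. Its predictions must lie in their span. We make the following contributions.

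1. We show that the minimax regret is $\Theta\big(T^{\max\{1/2,\,1-1/p\}}+T r^{-1/\kappa}\big)$, without logarithmic gaps. The per-round price $r^{-1/\kappa}$ is as follows.

   | | $1\le p\le 2$ | $2\le p<\infty$ |
   |---|---|---|
   | randomized learner, oblivious adversary | $r^{-2/p}$ | $r^{-1/(p-1)}$ |
   | randomized learner, adaptive adversary | $r^{-4/(3p)}$ | $r^{-2/(2p-1)}$ |
   | deterministic learner | $r^{-1/p}$ | $r^{-1/p}$ |

2. Consequently, three settings that coincide under unlimited memory are polynomially separated for every $p$. The memory needed against an adaptive adversary is the geometric mean of the other two.

3. Our learners can be run with $O(r)$ vectors and $\mathrm{poly}(r)$ scalars, independently of the horizon and the dimension. Moreover, the oblivious lower bound holds for arbitrary learners with $rd$ bits of memory in large dimension $d$.

The rate $r^{-1/p}$ is what truncating the singular value decomposition suggests. To beat it, we store the large singular directions exactly and keep an unbiased sketch of the rest. The main difficulty is the adaptive case, where every use of the sketch reveals part of it. Our learner consults the sketch only on a random subset of rounds, and gives up exactly one stored vector each time. The matching lower bound shows that such a sacrifice is unavoidable.

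### 1.1 Related Works

The $p$-Schatten classes were studied by Tabaghi et al. (2019) in the batch setting and by Raman et al. (2024) online. We are not aware of an earlier memory–regret tradeoff for them.

Closest to our model is kernel learning on a budget (Dekel et al., 2008; Zhao et al., 2012). For scalar targets and convex losses, Li and Liao (2022) obtain the rate $\max\{\sqrt T,T/\sqrt r\}$ for learners that keep $r$ examples. This agrees with our deterministic rate at $p=2$, and both of our randomized rates are faster. Sketching has also been used to compress the preconditioners of online learners (Luo et al., 2016; Feinberg et al., 2023). Here it is the predictor itself that must be compressed.

Memory bounds for prediction with expert advice were initiated by Srinivas et al. (2022). Peng and Rubinstein (2023) separated oblivious from adaptive adversaries in that problem, and we borrow their principle of attacking recently revealed actions.

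Several of our tools are known. The deterministic learner uses the shrinkage step of Frequent Directions (Liberty, 2013), in the form given for matrix products by Mroueh et al. (2017). The oblivious learner combines random features (Maillard and Munos, 2009), implicit updates (Kulis and Bartlett, 2010) and the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Lemma 5 is an instance of Gaussian conditioning (Bolthausen, 2014). Appendix B uses the sketch of Alon et al. (1999) and randomly shifted rounding (Saks and Zhou, 1999).

## 2 Preliminaries

### 2.1 Hilbert Space Basics

Let $\mathcal V$ and $\mathcal W$ be real Hilbert spaces with orthonormal bases $\{e_n\}_{n\ge1}$ and $\{\psi_n\}_{n\ge1}$. We write $P_U$ for the orthogonal projection onto $U$, and $w\otimes v$ for the operator $x\mapsto\langle v,x\rangle w$.

A compact operator has a singular value decomposition $f=\sum_j s_j\,w_j\otimes v_j$ with $s_1\ge s_2\ge\cdots$. Its $p$-Schatten norm $\|f\|_p$ is the $\ell_p$ norm of $(s_j)$. We let $f^{\le k}$ be the sum of the first $k$ terms, and put $f^{>k}=f-f^{\le k}$. The norm $\|\cdot\|_2$ comes from the inner product $\langle f,g\rangle=\operatorname{tr}(f^\star g)$. Schatten norms satisfy Hölder's inequality and do not increase under composition with contractions. Define
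$$\mathcal F_p(B)=\{f:\mathcal V\to\mathcal W \mid \|f\|_p\le B\},\qquad \mathcal F_p=\mathcal F_p(1).$$

**Lemma 1 (Truncation).**

(a) *Let $p\in[1,2]$, $k\ge1$ and $\rho^2=B^2k^{1-2/p}$. For all $f,g\in\mathcal F_p(B)$, we have $\|f^{>k}\|_2\le\rho$ and $\langle g,f^{>k}\rangle\le\rho^2$.*

(b) *Let $p\ge2$ and $\varepsilon\in(0,1]$. For every $f\in\mathcal F_p$, there is $f'\in\mathcal F_p\cap\mathcal F_2(\varepsilon^{1-p/2})$ such that $\|f'x-y\|^2\le\|fx-y\|^2+4\varepsilon$ whenever $\|x\|,\|y\|\le1$.*

*Proof.* Since $s_j\le Bj^{-1/p}$, we have $\|f^{>k}\|_u\le Bk^{1/u-1/p}$ for $u\in[p,\infty]$. Taking $u=2$ and $u=p/(p-1)$ gives (a). For (b), delete the singular values that are at most $\varepsilon$. The remaining ones satisfy $s_j^2\le\varepsilon^{2-p}s_j^p$, and $\|f'x-fx\|\le\varepsilon$. ∎

### 2.2 Online Learning with Bounded Memory

The game has a known horizon $T$. In round $t$, the adversary picks $x_t$ and $y_t$ in the unit balls of $\mathcal V$ and $\mathcal W$. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
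$$\mathrm{Reg}(\mathcal F)=\sum_{t=1}^T\|\hat y_t-y_t\|^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\|fx_t-y_t\|^2 .$$
Giving the targets and the Schatten ball a common radius $c$, as Raman et al. (2024) do, multiplies all our bounds by $c^2$.

**Definition 2 (Memory).** *A learner has memory $r$ if it maintains subspaces $U_1=\{0\},U_2,\dots$ of $\mathcal W$, of dimension at most $r$, such that*
$$\hat y_t\in U_t\qquad\text{and}\qquad U_{t+1}\subseteq U_t+\operatorname{span}(y_t).$$
*Here $U_t$ is determined by the first $t-1$ examples and the learner's private randomness.*

The span condition is automatic for learners that treat vectors in a basis-free way. If a rule for combining vectors commutes with all orthogonal maps of $\mathcal W$, its output is fixed by the reflection through their span, and so lies in that span.

Definition 2 lets the learner consult the entire history when choosing its coefficients. This strengthens the lower bounds, and Theorem 6 shows that the upper bounds do not need it.

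An *oblivious* adversary fixes the stream in advance. An *adaptive* adversary may choose $(x_t,y_t)$ after seeing $\hat y_1,\dots,\hat y_{t-1}$, but does not see the learner's memory or randomness. Both may randomize.

**Definition 3 (Minimax Regret).** *Let $\mathtt R_p^{\rm obl}(T,r)$ and $\mathtt R_p^{\rm ad}(T,r)$ be the minimax values of $\mathbb E[\mathrm{Reg}(\mathcal F_p)]$ for randomized learners with memory $r$, against oblivious and adaptive adversaries respectively. Let $\mathtt R_p^{\rm det}(T,r)$ be the value for deterministic learners.*

Throughout, we write $\bar p=\max\{2,p\}$ and
$$\kappa_{\rm obl}=\max\{\tfrac p2,\,p-1\},\qquad \kappa_{\rm ad}=\max\{\tfrac{3p}4,\,p-\tfrac12\},\qquad \kappa_{\rm det}=p.$$
Note that $\kappa_{\rm ad}=(\kappa_{\rm obl}+\kappa_{\rm det})/2$.

We call $\|y\|^2-\|u-y\|^2$ the *gain* of the prediction $u$. Regret is then the best total gain in the class minus the learner's total gain. For a subspace $U$,
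$$\|y\|^2-\|u-y\|^2=2\langle u,y\rangle-\|u\|^2\le\|P_Uy\|^2\qquad\text{for all }u\in U.\tag{1}$$
With $\xi_t=y_t-\hat y_t$, we also use the standard facts
$$\|\hat y_t-y_t\|^2-\|fx_t-y_t\|^2\le2\langle\xi_t,fx_t-\hat y_t\rangle,\tag{2}$$
$$2\eta\langle\xi,(f-A)u\rangle=\|f-A\|_2^2-\|f-A-\eta\,\xi\otimes u\|_2^2+\eta^2\|\xi\|^2\|u\|^2.\tag{3}$$

When constructing randomized learners, we assume $\mathcal V=\mathbb R^T$. This loses nothing: Gram–Schmidt embeds the span of the inputs isometrically in $\mathbb R^T$ as they arrive, and the best loss in $\mathcal F_p(B)$ is unchanged.

## 3 $p$-Schatten Operators are Learnable with Bounded Memory

In this section, we state our upper bounds for all three settings.

**Theorem 4 (Upper Bounds with Memory $r$).** *There is an absolute constant $C$ such that, for all $p\in[1,\infty)$, $T,r\ge1$ and $\bullet\in\{\rm obl,ad,det\}$,*
$$\mathtt R_p^\bullet(T,r)\le C\big(T^{1-1/\bar p}+T\,r^{-1/\kappa_\bullet}\big).$$

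Sections 4 and 5 give matching lower bounds. Hence the regret $O(T^{1-1/\bar p})$ of an unrestricted learner is attainable exactly when $r=\Omega(T^{\kappa_\bullet/\bar p})$.

The proof of Theorem 4 is in Appendix A, except for the adaptive learner, which we construct in Section 5. That learner relies on the next lemma, proved in Appendix A.1. It says that one column of an operator can be estimated from a Gaussian sketch while revealing nothing about all but one of the test vectors.

**Lemma 5 (Reading One Column of a Sketch).** *Let $N\subseteq\mathbb R^T$ be a subspace, $v\in N$ a unit vector, and $H:\mathbb R^T\to\mathcal W$ linear. Let $g_1,\dots,g_j$, with $j\ge3$, be independent standard Gaussian vectors in $N$. One can form linear combinations $g'_2,\dots,g'_j$ of the $g_i$, and a vector $o\in\operatorname{span}(Hg_1,\dots,Hg_j)$, such that:*

(a) *$g'_2,\dots,g'_j$ are independent standard Gaussian vectors in $N\cap v^\perp$, and are independent of $o$;*

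(b) *$\mathbb E[o]=Hv$ and $\mathbb E\|o\|^2\le\|Hv\|^2+\|H\|_2^2/(j-2)$.*

Our deterministic learner stores only an operator of rank $r$, that is, $r$ vectors in each space. The randomized learners are easier to describe with access to the history. The following result, proved in Appendix B, removes that access.

**Theorem 6 (The History is Not Needed).** *The two randomized bounds in Theorem 4 are attained by learners that have a read-only random string and retain only $r$ vectors of $\mathcal W$ and $\mathrm{poly}(r)$ real numbers between rounds. The polynomial does not depend on $T$ or $p$.*

### 3.1 Examples

**Kernel integral operators.** On $L^2[0,1]$, the integral operators whose kernels have $L^2$ norm at most one form the class $\mathcal F_2$. Regret $O(\sqrt T)$ takes $\Theta(\sqrt T)$ stored functions against an oblivious adversary and $\Theta(T^{3/4})$ against an adaptive one. A deterministic learner needs $\Theta(T)$, so it saves at most a constant factor over storing the whole stream.

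**Trace-class operators.** For $\mathcal F_1$, the three numbers are $T^{1/4}$, $T^{3/8}$ and $T^{1/2}$. All classes with $p\in[1,2]$ have minimax regret $\Theta(\sqrt T)$, but their memory requirements tell them apart.

## 4 Lower Bounds and Hardness Results

We first show that Theorem 4 is tight in the oblivious and deterministic settings.

**Theorem 7 (Lower Bounds with Memory $r$).** *For all $p\in[1,\infty)$ and $T,r\ge1$:*

(i) $\mathtt R_p^{\rm det}(T,r)\ge\mathtt R_p^{\rm ad}(T,r)\ge\mathtt R_p^{\rm obl}(T,r)\ge T^{1-1/\bar p}$;

(ii) $\mathtt R_p^{\rm obl}(T,r)\ge\frac18\,T r^{-1/\kappa_{\rm obl}}$;

(iii) $\mathtt R_p^{\rm det}(T,r)\ge\frac12\,Tr^{-1/p}$.

Part (i) does not involve memory and is not new. It is due to Raman et al. (2024) for $p\ge2$, and is the classical scalar bound for $p\le2$ (cf. Cesa-Bianchi et al., 1996).

The rate in (ii) is $\max\{r^{-2/p},r^{-1/(p-1)}\}$. This is the *batch* lower bound of Raman et al. (2024) with the sample size replaced by $r$, and we adapt their instances (see also Rakhlin et al., 2017). By Theorem 4, their expression is exactly the price of memory.

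*Proof.* **Proof of (i).** Let $\sigma_t$ be independent random signs and $x_t=e_t$. For $p\ge2$, take $y_t=\sigma_t\psi_t$ and $f=T^{-1/p}\sum_t\sigma_t\psi_t\otimes e_t$. For $p\le2$, take $y_t=\sigma_t\psi_1$ and $f=T^{-1/2}\psi_1\otimes\sum_t\sigma_te_t$. In both cases $f\in\mathcal F_p$ gains at least $T^{-1/\bar p}$ per round, while the learner's expected gain is at most zero.

**Proof of (ii).** Fix $m\ge1$ and $\delta\in[m^{-1/p},1]$, and let $J=\sum_{i\le m}\psi_i\otimes e_i$. Draw $i_t$ independently and uniformly from $[m]$, and play $(e_{i_t},\delta\psi_{i_t})$. The operator $m^{-1/p}J\in\mathcal F_p$ gains at least $\delta m^{-1/p}$ per round. Since $U_t$ is independent of $i_t$, inequality (1) bounds the learner's expected gain per round by $\delta^2r/m$. Thus
$$\mathbb E[\mathrm{Reg}(\mathcal F_p)]\ge T\big(\delta m^{-1/p}-\delta^2r/m\big).\tag{4}$$
For $p\le2$, take $m=2r$ and $\delta=m^{-1/p}$. The bracket equals $\frac12(2r)^{-2/p}\ge\frac18r^{-2/p}$. For $p\ge2$, take $m=\lceil(2r)^{p/(p-1)}\rceil$ and $\delta=1$. The bracket is at least $\frac12m^{-1/p}\ge\frac18r^{-1/(p-1)}$.

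**Proof of (iii).** Let $m=r+1$. The adversary can compute $U_t$ by simulating the learner. It plays a unit vector $y_t\in\operatorname{span}(\psi_1,\dots,\psi_m)\cap U_t^\perp$, with $x_t=J^\star y_t$. The learner gains at most zero, whereas $m^{-1/p}J$ gains at least $m^{-1/p}\ge\frac12r^{-1/p}$ per round. ∎

### 4.1 Lower Bounds in the Bit Model

One might hope to do better by quantizing or otherwise encoding the targets. The oblivious bound survives every such encoding.

**Theorem 8 (Lower Bound for Arbitrary Encodings).** *Let $\mathcal V=\mathcal W=\mathbb R^d$ with $d\ge(4r)^4$. Consider any learner that retains at most $rd$ bits between rounds, with free access to a clock and a random string. Some fixed stream forces $\mathbb E[\mathrm{Reg}(\mathcal F_p)]\ge\frac1{46}Tr^{-1/\kappa_{\rm obl}}$.*

*Proof.* Choose $m$ and $\delta$ as in the proof of Theorem 7(ii), with $2r$ in place of $r$. Then $m^2\le d$. Use the same stream, but replace the $\psi_i$ by independent uniform vectors $w_i\in\{\pm d^{-1/2}\}^d$.

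Let $M=\sum_{i\le m}w_i\otimes e_i$. The off-diagonal part of the Gram matrix of the $w_i$ has expected squared Frobenius norm at most $m^2/d\le1$. Hence $\|M\|_\infty\ge1$ and $\mathbb E\|M\|_\infty^2\le2$. The operator $m^{-1/p}M/\|M\|_\infty$ lies in $\mathcal F_p$ and gains at least $\delta m^{-1/p}/\|M\|_\infty$ per round. By Jensen's inequality, this has expectation at least $\delta m^{-1/p}/\sqrt2$.

Now fix $t$ and the random string. Let $u_i(s)$ be the prediction on $e_i$ in memory state $s$, and put
$$\Gamma(s)=\sum_{i\le m}\big(2\delta\langle u_i(s),w_i\rangle-\|u_i(s)\|^2\big).$$
For $\lambda=d/(2\delta^2)$, Hoeffding's lemma gives $\mathbb E\,e^{\lambda\Gamma(s)}\le1$ for each fixed $s$. Therefore $\mathbb E\max_s\Gamma(s)\le\lambda^{-1}rd\ln2\le\sqrt2\,\delta^2r$. The learner's expected gain in round $t$ is thus at most $\sqrt2\,\delta^2r/m$.

We obtain (4) with $2r$ in place of $r$, divided by $\sqrt2$. This is at least $T(2r)^{-1/\kappa_{\rm obl}}/(8\sqrt2)$, and $\kappa_{\rm obl}\ge\frac12$. Averaging gives a fixed stream. ∎

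## 5 A Separation between Oblivious and Adaptive Adversaries

An adaptive adversary does not see $U_t$, but each prediction shows it one vector of $U_t$. The next result determines how much this is worth.

**Theorem 9 (The Price of Adaptivity).**

(i) *For all $p\in[1,\infty)$ and $T,r\ge1$, we have $\mathtt R_p^{\rm ad}(T,r)\ge2^{-11}\,Tr^{-1/\kappa_{\rm ad}}$.*

(ii) *Let $p\in[1,2]$, $B\ge1$ and $\eta\in(0,\frac12]$. There is a learner with memory $7\lceil(B^2/\eta^{3/2})^{p/2}\rceil$ such that, against every adaptive adversary,*
$$\mathbb E[\mathrm{Reg}(\mathcal F_p(B))]\le22B^2/\eta+110\,\eta T.$$

*Proof.* **Proof of (i).** Fix an integer $m\ge4r$ and $\delta\in(0,\frac14]$. Let $J=\sum_{i\le m}\psi_i\otimes e_i$ and $P=JJ^\star$. Divide time into phases of $n=\lfloor m/(16\delta^2)\rfloor\ge m/(32\delta^2)$ rounds.

For a round $t$ in the phase that starts at $t_0$, define
$$K_t=\operatorname{span}\{\hat y_s,y_s: t_0\le s<t\},\qquad M_t=U_{t_0}+\operatorname{span}\{y_s:t_0\le s<t\}.$$
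The adversary knows $K_t$. By Definition 2, both $K_t$ and $U_t$ lie in $M_t$, and $M_t$ lies in the span of $y_1,\dots,y_{t-1}$.

The adversary draws $x_t=m^{-1/2}\sum_{i\le m}\pm e_i$ with fresh random signs. It picks a unit vector $\nu_t$ orthogonal to $\psi_1,\dots,\psi_m$ and to all earlier targets, and plays
$$y_t=\delta\,(I-P_{K_t})Jx_t+\tfrac12\nu_t .$$
Then $y_t\perp K_t$, $y_t\notin M_t$, and $\frac14\le\|y_t\|^2\le1$.

Call round $t$ *revealing* if $\hat y_t\notin K_t$. The nonnegative integer $\dim M_t-\dim K_t$ starts the phase at $\dim U_{t_0}$. It drops by one in a revealing round and is otherwise unchanged. So each phase has at most $r$ revealing rounds, and the first phase has none. In total, there are at most $rT/n$.

We first bound the learner's gain. It is at most zero in a non-revealing round, since $y_t\perp K_t$. In a revealing round, (1) bounds it by
$$\|P_{M_t}y_t\|^2=\delta^2Q_t,\qquad\text{where } Q_t=\|(P_{M_t}-P_{K_t})Jx_t\|^2 .$$
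Condition on the past and on the learner's randomness. Then $Q_t$ is a quadratic form in $x_t$ whose matrix is a positive contraction of trace at most $r$. Its conditional mean $\bar Q_t$ is at most $r/m$, and its conditional variance is at most $2r/m^2$. The inequality $u\le b+u^2/(4b)$ with $b=r/m$ gives
$$Q_t\le\frac{2r}m+\frac m{4r}(Q_t-\bar Q_t)^2 .$$
Sum the first term over revealing rounds and the second over all rounds. The learner's expected total gain is at most
$$\delta^2\Big(\frac{2r}m\cdot\frac{rT}n+\frac T{2m}\Big)\le T\Big(\frac{64\,\delta^4r^2}{m^2}+\frac{\delta^2}{2m}\Big).$$

We next bound the comparator's gain. Let $\Phi_t=\operatorname{tr}(PP_{K_t})$. Adding $y_t$ to $K_t$ raises this trace by $\|Py_t\|^2/\|y_t\|^2\le4\delta^2$. Adding $\hat y_t$ afterwards raises it by at most one, and only in a revealing round. Hence $\Phi_t\le4\delta^2n+r\le m/2$, and
$$\mathbb E[\langle Jx_t,y_t\rangle\mid\text{past}]=\delta(1-\Phi_t/m)\ge\delta/2 .$$
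For $0<a\le\min\{m^{-1/p},\delta/2\}$, the operator $aJ\in\mathcal F_p$ therefore has expected gain at least $a\delta-a^2\ge a\delta/2$ per round. We conclude that
$$\frac{\mathbb E[\mathrm{Reg}(\mathcal F_p)]}T\ge\frac{a\delta}2-\frac{64\,\delta^4r^2}{m^2}-\frac{\delta^2}{2m}.\tag{5}$$

It remains to choose the parameters.

- For $p\le2$, take $m=4r$, $\delta=\frac18r^{-1/(3p)}$ and $a=\frac1{16}r^{-1/p}$. Then (5) is at least $\frac1{64}\big(\frac14-\frac1{16}-\frac18\big)r^{-4/(3p)}=2^{-10}r^{-4/(3p)}$.
- For $p\ge2$, take $m=\lceil64\,r^{2p/(2p-1)}\rceil$, $\delta=\frac14$ and $a=\frac18m^{-1/p}$. Here $r^2/m^2\le m^{-1/p}/512$ and $1/m\le m^{-1/p}/8$. So (5) is at least $m^{-1/p}/128\ge2^{-11}r^{-2/(2p-1)}$.

**Proof of (ii).** Set
$$k=\lceil(B^2/\eta^{3/2})^{p/2}\rceil,\qquad\rho^2=B^2k^{1-2/p},\qquad\tau^2=12\rho^2,\qquad\theta=\sqrt\eta .$$
Then $\rho\le B$ and $\rho^2/k\le\eta^{3/2}$. Let $\Pi$ be the $\|\cdot\|_2$-projection onto $\mathcal F_p(B)$. It does not enlarge ranges. Indeed, $P_{\operatorname{range}(A)}\Pi(A)$ is feasible and at least as close to $A$ as $\Pi(A)$ is, so the two are equal.

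The learner runs gradient descent in two parts. An operator $A$ is stored exactly and handles inputs in a subspace $E\subseteq\mathbb R^T$. An operator $H$ handles $E^\perp$ and is stored only through a sketch. A third operator $Z$ serves only to choose $E$. Initially $A=Z=0$.

Time is divided into epochs. An epoch starts with $H=0$, with $E$ spanned by the right singular vectors of $Z^{\le k}$, and with $3k$ fresh standard Gaussian test vectors $g_i$ in $E^\perp$. For a unit vector $v\in E^\perp$, the operation $\mathrm{Read}(v)$ applies Lemma 5 with $N=E^\perp$. It replaces the test vectors by the $g'_i$, adds $v$ to $E$, and returns $o$. Round $t$ proceeds as follows.

1. While some unit $v\in E^\perp$ has $\|Hv\|^2>\tau^2/k$, call $\mathrm{Read}(v)$ and ignore the output. The choice of $v$ depends only on $H$ and $E$.
2. Put $u_t=P_Ex_t$ and $v_t=x_t-u_t$. Draw $b_t\sim\mathrm{Bernoulli}(\theta)$. If $b_t=1$ and $v_t\ne0$, predict
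$$\hat y_t=Au_t+\theta^{-1}\|v_t\|\,\mathrm{Read}(v_t/\|v_t\|).$$
Otherwise, predict $\hat y_t=Au_t$.
3. Update $A\leftarrow A+\eta\,\xi_t\otimes u_t$ and $H\leftarrow H+\eta\,\xi_t\otimes v_t$.
4. End the epoch if $\|H\|_2>\tau$, if $k$ of its rounds had $b_t=1$, or if $t=T$. In that case, set $A\leftarrow(\Pi A)^{\le k}$ and $Z\leftarrow\Pi(Z+H/4)$.

*Memory.* Once Step 1 adds $v$ to $E$, the vector $Hv$ stays fixed for the rest of the epoch. These directions are orthonormal, and $\|H\|_2\le\tau$ whenever Step 1 runs. So Step 1 makes at most $k-1$ calls per epoch, and Step 2 makes at most $k$. Thus at least $k+2$ test vectors are available at every call. Also $\dim E\le3k$, and hence $\operatorname{rank}(A)\le4k$.

Let $U_t=\operatorname{range}(A)+\operatorname{span}_i(Hg_i)$ at the start of round $t$. This space has dimension at most $7k$ and contains $\hat y_t$. Step 3 adds only the direction $\xi_t\in U_t+\operatorname{span}(y_t)$, and the other steps add nothing. So the learner has memory $7k$.

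*Variance.* Let the transcript consist of the adversary's randomness and all examples, coins and outputs of Read so far. It determines $A$, $H$, $Z$ and $E$. Given the transcript, the current test vectors are independent standard Gaussians in $E^\perp$. This holds at the start of an epoch. It is preserved by new examples, which are functions of the transcript, and by the independent coins. It is preserved by Read because of Lemma 5(a).

Write $A_t,H_t$ for the operators used in Step 2, and put $\mu_t=A_tu_t+H_tv_t$. Condition on the transcript just before $b_t$ is drawn, which includes $y_t$. By Lemma 5(b) and Step 1, the prediction $\hat y_t$ has mean $\mu_t$ and variance at most $\theta^{-1}(\tau^2/k+\tau^2/k)\le24\eta$. Consequently,
$$\mathbb E\langle\xi_t,\mu_t-\hat y_t\rangle=\mathbb E\|\hat y_t-\mu_t\|^2\le24\eta .\tag{6}$$

*Regret.* Fix a realization of the game and any $f\in\mathcal F_p(B)$. We split the right side of (2) using
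$$fx_t-\hat y_t=(f-A_t)u_t+(f-H_t)v_t+(\mu_t-\hat y_t).$$

Consider the first term. With $A'=\Pi A$, Lemma 1(a) gives
$$\|f-A'^{\le k}\|_2^2=\|f-A'\|_2^2+2\langle f,A'^{>k}\rangle-\|A'^{>k}\|_2^2\le\|f-A\|_2^2+2\rho^2 .$$
Summing (3), with $e$ ranging over epochs, we get
$$2\eta\sum_t\langle\xi_t,(f-A_t)u_t\rangle\le B^2+\sum_e2\rho^2+\eta^2\sum_t\|\xi_t\|^2\|u_t\|^2.\tag{7}$$

For the second term, let $H_{(e)}$ be the final value of $H$ in epoch $e$, and $Z_e$ the value of $Z$ during that epoch. Summing (3) within each epoch gives
$$2\eta\sum_t\langle\xi_t,(f-H_t)v_t\rangle=\sum_e\big(2\langle f,H_{(e)}\rangle-\|H_{(e)}\|_2^2\big)+\eta^2\sum_t\|\xi_t\|^2\|v_t\|^2.\tag{8}$$
The update of $Z$ implies
$$2\langle f-Z_e,H_{(e)}\rangle\le4\|f-Z_e\|_2^2-4\|f-Z_{e+1}\|_2^2+\tfrac14\|H_{(e)}\|_2^2 .$$
Moreover, $H_{(e)}$ vanishes on the subspace $E$ with which the epoch began. By Lemma 1(a),
$$2\langle Z_e,H_{(e)}\rangle=2\langle Z_e^{>k},H_{(e)}\rangle\le4\rho^2+\tfrac14\|H_{(e)}\|_2^2 .$$

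Insert these two bounds in (8) and add (7). The resulting bound does not depend on $f$, so
$$\eta\,\mathrm{Reg}\le5B^2+\sum_e\big(6\rho^2-\tfrac12\|H_{(e)}\|_2^2\big)+\eta^2\sum_t\|\xi_t\|^2+2\eta\sum_t\langle\xi_t,\mu_t-\hat y_t\rangle,$$
where $\mathrm{Reg}=\mathrm{Reg}(\mathcal F_p(B))$.

An epoch that ends with $\|H\|_2>\tau$ contributes a negative amount to the sum over $e$. There are at most $1+\sum_tb_t/k$ other epochs. Comparing with $f=0$ gives $\sum_t\|\xi_t\|^2\le T+\mathrm{Reg}$. Rearranging, taking expectations and using (6), we obtain
$$(1-\eta)\,\mathbb E[\mathrm{Reg}]\le\frac{11B^2}\eta+\frac{6\rho^2\theta T}{k\eta}+\eta T+48\eta T\le\frac{11B^2}\eta+55\eta T .$$
Since $\eta\le\frac12$, the claim follows. ∎

## 6 Discussion and Open Questions

We determined the minimax regret of $\mathcal F_p$ for learners that remember $r$ vectors. Over a long horizon, average regret $\varepsilon$ takes memory of order $\varepsilon^{-\kappa}$, where $\kappa_{\rm obl}<\kappa_{\rm ad}<\kappa_{\rm det}$ form an arithmetic progression.

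Theorem 8 extends the oblivious lower bound to arbitrary encodings. Our other two memory lower bounds rely on the span condition, and a learner that sketches different coordinates of the target differently might evade them. This leaves the following question.

> *What are the adaptive and deterministic rates for learners with $rd$ bits of memory, as $d\to\infty$?*

Our learners use exact real arithmetic, and the polynomial in Theorem 6 has a large degree. This cost does not grow with the dimension, but it would matter in practice.

> *Can the randomized rates be attained with $O(r)$ vectors and $O(r^2)$ scalars?*

## Appendix A. Upper Bound Proofs

### A.1 Proof of Lemma 5

Write $g_i=a_iv+\gamma_i$ with $\gamma_i\in N\cap v^\perp$. The vector $a\in\mathbb R^j$ is standard Gaussian and independent of the $\gamma_i$. Choose an orthogonal matrix $O$, depending only on $a$, whose first row is $a/\|a\|$. Put $g'_i=\sum_lO_{il}g_l$ and $\gamma'_i=\sum_lO_{il}\gamma_l$.

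By rotational invariance, the $\gamma'_i$ are independent standard Gaussians in $N\cap v^\perp$, and are independent of $a$. We have $g'_1=\|a\|v+\gamma'_1$, and $g'_i=\gamma'_i$ for $i\ge2$. Define
$$o=\frac{Hg'_1}{\|a\|}=Hv+\frac{H\gamma'_1}{\|a\|}.$$
Part (a) holds because $o$ depends only on $a$ and $\gamma'_1$. Part (b) follows from $\mathbb E\|a\|^{-2}=1/(j-2)$ and $\mathbb E\|H\gamma'_1\|^2\le\|H\|_2^2$. ∎

### A.2 The Oblivious Learner

We need the Vovk–Azoury–Warmuth bound for vector targets, and include its short proof.

**Lemma 10.** *Let $z_t\in\mathbb R^n$ and $\|y_t\|\le1$ for $t\le L$. Put $\Sigma_t=I+\sum_{s\le t}z_sz_s^\top$, $Y_t=\sum_{s\le t}y_s\otimes z_s$ and $\hat y_t=Y_{t-1}\Sigma_t^{-1}z_t$. For every linear $W:\mathbb R^n\to\mathcal W$,*
$$\sum_t\|\hat y_t-y_t\|^2\le\sum_t\|Wz_t-y_t\|^2+\|W\|_2^2+\log\det\Sigma_L .$$

*Proof.* The minimum of $\|W\|_2^2+\sum_{s\le t}\|Wz_s-y_s\|^2$ is $m_t=\sum_{s\le t}\|y_s\|^2-\operatorname{tr}(Y_t\Sigma_t^{-1}Y_t^\star)$. Let $h_t=z_t^\top\Sigma_t^{-1}z_t\in[0,1)$. By the Sherman–Morrison formula,
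$$m_t-m_{t-1}=(1-h_t)\|y_t\|^2-2\langle\hat y_t,y_t\rangle+\frac{\|\hat y_t\|^2}{1-h_t}\ge\|\hat y_t-y_t\|^2-h_t .$$
Sum over $t$, using $h_t\le-\log(1-h_t)=\log(\det\Sigma_t/\det\Sigma_{t-1})$. ∎

This forecaster has memory $n$, with $U_t=\operatorname{range}(Y_{t-1})$.

**Proposition 11.** *Let $p\in[1,2]$, $B\ge1$ and $\eta\in(0,\frac12]$. There is a learner with memory $2\lceil(B^2/\eta)^{p/2}\rceil$ such that, against every oblivious adversary,*
$$\mathbb E[\mathrm{Reg}(\mathcal F_p(B))]\le44B^2/\eta+17\eta T.$$

*Proof.* Let $k=\lceil(B^2/\eta)^{p/2}\rceil$, so that $k\le2B^2/\eta$ and $\rho^2:=B^2k^{1-2/p}\le\eta k$. Cut time into blocks of length $L=\lceil k/\eta\rceil\le2k/\eta$, the last possibly shorter. Let $\ell_e(g)$ be the total loss of $g$ on block $e$. Define $Z_1=0$ and
$$Z_{e+1}=\operatorname*{arg\,min}_{g\in\mathcal F_p(B)}\Big\{\ell_e(g)+\frac{10}\eta\|g-Z_e\|_2^2\Big\}.$$
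These operators depend only on the stream, which we regard as fixed. By strong convexity, every $f\in\mathcal F_p(B)$ satisfies
$$\ell_e(Z_{e+1})+\frac{10}\eta\|Z_{e+1}-Z_e\|_2^2\le\ell_e(f)+\frac{10}\eta\big(\|f-Z_e\|_2^2-\|f-Z_{e+1}\|_2^2\big).\tag{9}$$

At the start of block $e$, write $Z_e^{\le k}=\sum_{j\le k}s_j\,w_j\otimes v_j$, padding with zero terms if necessary. Draw a $k\times T$ matrix $G$ with independent $N(0,1/k)$ entries. During the block, run a fresh copy of the forecaster in Lemma 10 on the $2k$ features
$$z_t=\big(s_1\langle v_1,x_t\rangle,\dots,s_k\langle v_k,x_t\rangle,\ \sqrt\eta\,Gx_t\big).$$

To analyze the block, let $D=Z_{e+1}-Z_e^{\le k}$ and $W=[\,w_1,\dots,w_k,\ \eta^{-1/2}DG^\top]$. Then $Wz_t=Z_e^{\le k}x_t+DG^\top Gx_t$. The vector $G^\top Gx$ has mean $x$ and covariance $(\|x\|^2I+xx^\top)/k$. Since $D$ does not depend on $G$,
$$\mathbb E\Big[\sum_t\|Wz_t-y_t\|^2+\|W\|_2^2\Big]\le\ell_e(Z_{e+1})+k+\Big(\frac{2L}k+\frac1\eta\Big)\|D\|_2^2 .$$
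By Lemma 1(a), $\|D\|_2^2\le2\|Z_{e+1}-Z_e\|_2^2+2\rho^2$. The last term above is therefore at most $\frac{10}\eta\|Z_{e+1}-Z_e\|_2^2+10k$.

For the determinant, let $n_j=\sum_t\langle v_j,x_t\rangle^2$, so that $\sum_jn_j\le L$. Note that $s_j^2\le B^2j^{-2/p}\le\eta(k/j)^2$. Hadamard's inequality and $k^k/k!\le e^k$ give
$$\mathbb E\log\det\Sigma_L\le\sum_{j\le k}\log(1+s_j^2n_j)+\eta L\le\sum_{j\le k}\Big(2\log\frac kj+\eta n_j\Big)+\eta L\le6k .$$

Hence the expected loss on the block is at most the left side of (9) plus $17k$. There are at most $\eta T/k+1$ blocks. Summing (9) bounds the expected regret by $10B^2/\eta+17\eta T+17k$, which proves the claim. ∎

### A.3 The Deterministic Learner

**Proposition 12.** *Let $p\in[1,\infty)$, $B\ge1$ and $\eta\in(0,\frac12]$. There is a deterministic learner with memory $r$ such that*
$$\mathrm{Reg}(\mathcal F_p\cap\mathcal F_2(B))\le B^2/\eta+2\eta T+3Tr^{-1/p}.$$

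*Proof.* Start with $A_1=0$ and predict $A_tx_t$. Let $A_t^+=A_t+\eta\,\xi_t\otimes x_t$, and let $\delta_t$ be its $(r+1)$-st singular value. Obtain $A_{t+1}$ by subtracting $\delta_t$ from each of the first $r+1$ singular values of $A_t^+$. All the $A_t$ have rank at most $r$, and $U_t=\operatorname{range}(A_t)$ satisfies Definition 2.

Since $\|A_{t+1}\|_1\le\|A_t\|_1+\eta\|\xi_t\|-(r+1)\delta_t$, we have $(r+1)\sum_t\delta_t\le\eta\sum_t\|\xi_t\|$. The operator $D_t=A_t^+-A_{t+1}$ satisfies $\langle A_t^+,D_t\rangle\ge\|D_t\|_2^2$. Therefore
$$\|f-A_{t+1}\|_2^2-\|f-A_t^+\|_2^2\le2\langle f,D_t\rangle\le2\|f\|_p(r+1)^{1-1/p}\delta_t .$$
By (2) and (3), the regret against $f$ is at most
$$\frac{\|f\|_2^2}\eta+\eta\sum_t\|\xi_t\|^2+2\|f\|_p\,r^{-1/p}\sum_t\|\xi_t\| .$$
Taking $f=0$ gives $\sum_t\|\xi_t\|^2\le2T$, and hence $\sum_t\|\xi_t\|\le\sqrt2\,T$. Substituting these bounds proves the claim. ∎

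### A.4 Proof of Theorem 4

Fix $\varepsilon\in(0,\frac12]$, and set $\eta=\varepsilon$ and $B=\varepsilon^{1-\bar p/2}$. Apply Proposition 11 or Theorem 9(ii) with Schatten exponent $\min\{p,2\}$, or apply Proposition 12 with exponent $p$ and memory $\lceil\varepsilon^{-p}\rceil$. When $p>2$, use Lemma 1(b) to pass to $\mathcal F_p$. In each setting, we obtain a learner with memory at most $14\,\varepsilon^{-\kappa_\bullet}$ and expected regret $O(\varepsilon^{1-\bar p}+\varepsilon T)$.

Now take $\varepsilon=\max\{T^{-1/\bar p},(14/r)^{1/\kappa_\bullet}\}$. If $\varepsilon\le\frac12$, this learner has memory $r$ and regret $O(\varepsilon T)$. Otherwise, predicting zero has regret at most $T\le2\varepsilon T$. Since $\kappa_\bullet\ge\frac12$, all constants are absolute. ∎

## Appendix B. Proof of Theorem 6

Let $\mathcal A$ be a learner with memory $r$ and expected regret at most $R$ against $\mathcal F_p$, for either type of adversary. We first simulate it with $r$ vectors and $\mathrm{poly}(T)$ scalars, at expected regret at most $2R+6$.

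**An ideal simulation.** Suppose for now that all inner products $\langle y_s,y_t\rangle$ and $\langle x_s,x_t\rangle$ are available. Let $\gamma=1/(3T^2)$, and let $\omega_{st}$, for $s\le t$, be independent and uniform on $[0,1]$. Define a symmetric matrix by
$$\tilde G_{st}=\gamma\big\lfloor\langle y_s,y_t\rangle/\gamma+\omega_{st}\big\rfloor+2T\gamma\,\mathbb 1\{s=t\}.$$
By diagonal dominance, $\tilde G$ exceeds the Gram matrix of the targets by a positive definite matrix. The diagonal entries of the difference are at most $1/T$.

Cholesky factorization produces, online, linearly independent vectors $\tilde y_t\in\operatorname{span}(\psi_1,\dots,\psi_T)$ with Gram matrix $\tilde G$. The linear map $\Lambda:\tilde y_t\mapsto y_t$, extended by zero on the orthogonal complement, is a contraction. Define $\tilde x_t$ and $\Lambda':\tilde x_t\mapsto x_t$ in the same way, with independent shifts.

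Let $\beta^2=1+1/T$, and run $\mathcal A$ on the stream $(\tilde x_t/\beta,\tilde y_t/\beta)$. This stream comes from a randomized adversary of the same type as the original one. When $\mathcal A$ predicts $q_t$, we predict $\beta\Lambda q_t$, scaled back into the unit ball if necessary. Our loss is at most $\|\beta q_t-\tilde y_t\|^2$. For $f\in\mathcal F_p$, the operator $\tilde f=\Lambda^\star f\Lambda'$ lies in $\mathcal F_p$, and
$$\|\tilde f\tilde x_t-\tilde y_t\|^2=\|\Lambda^\star fx_t\|^2-2\langle fx_t,y_t\rangle+\|\tilde y_t\|^2\le\|fx_t-y_t\|^2+1/T .$$
So the expected regret is at most $\beta^2R+1\le2R+1$.

To make these predictions, we store the images under $\Lambda$ of a basis of the subspace $U_t$ of $\mathcal A$. By Definition 2, they can be updated by linear combinations with $y_t$. We also store the $2T^2$ coordinates of the surrogate stream, from which the state of $\mathcal A$ can be recomputed.

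**Estimating the inner products.** Let $n=72T^{10}$, let $\sigma_{ij}$ be independent random signs, and define
$$Sy=n^{-1/2}\Big(\sum_j\sigma_{ij}\langle y,\psi_j\rangle\Big)_{i\le n}.$$
For fixed $y,y'$ in the unit ball, these series converge almost surely, and $\langle Sy,Sy'\rangle$ has mean $\langle y,y'\rangle$ and variance at most $2/n$. We set $Sy=0$ if a series diverges. The actual learner stores each $Sy_t$, and uses $\langle Sy_s,Sy_t\rangle$ in the definition of $\tilde G$. It treats the inputs in the same way.

Couple the actual and ideal games by using the same randomness. In the ideal game, the stream is independent of $S$, and $\omega_{st}$ is independent of $(S,y_s,y_t)$. Two numbers at distance $\Delta$ are rounded differently with probability at most $\Delta/\gamma$. So the probability that some estimate along the ideal game is rounded differently from the exact value is at most $2T^2\sqrt{2/n}/\gamma=1/T$.

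Outside this event, the two games coincide, by induction on the rounds. Regret always lies in $[-T,4T]$, so the expected regret increases by at most $5$.

**Removing the dependence on $T$.** If $T>r^4$, restart the construction every $r^4$ rounds. Since $4\kappa_\bullet\ge\bar p$, Theorem 4 bounds the expected regret on each segment by $O(r^{4}\cdot r^{-1/\kappa_\bullet})$. Regret is subadditive over the at most $2T/r^4$ segments, so the total is $O(Tr^{-1/\kappa_\bullet})$. The simulated horizon never exceeds $r^4$, and hence $\mathrm{poly}(r)$ scalars suffice. ∎
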